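\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eqv}[1]{\overset{#1}{\sim}}

\begin{document}

\title{Proof System For Correlated Knowledge In Generic States Of Large Qubit Registers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a sequent calculus that decides when several groups of quantum agents, by pooling their observations, obtain the correlated knowledge of another group. Equivalently, it describes which families of marginals determine a given marginal, among all pure and mixed states, for almost every pure state. The calculus has three rules and polynomial time proof search. It is sound in every local dimension $d\geq 3$. It is complete, for arbitrary families of groups, when each of the $n$ agents holds $m$ qubits and $m$ is large enough in terms of $n$. A restriction on the dimension is necessary: for every fixed $d$ and all large $n$, groups of at most $c_dn$ agents determine almost every pure state among all states, where $c_d<1/2$ and $c_2=0.379$. This disproves a lower bound stated by Jones and Linden.

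\keywords{Logic of correlated knowledge, distributed knowledge, quantum marginals, sequent calculus, soundness, completeness, decidability.}
\end{abstract}

\section*{Introduction}

Logic of correlated knowledge (LCK) is due to Alexandru Baltag and Sonja Smets \cite{BS}. It separates two kinds of knowledge: what a group of agents learns from joint observations, and what its parts learn by pooling separate observations. Haroldas Giedra and Romas Alonderis developed a sequent calculus and a proof search procedure for LCK over finite sets of observations and results in \cite{GA}. The motivating example of the logic, a quantum system, has a continuum of states. For such a system we ask when communication between several groups gives them all the correlated knowledge of another group.

A group of quantum agents observes its marginal, that is, its reduced density operator. Noah Linden and William Wootters showed in \cite{LW} that the marginals of about two thirds of the agents determine almost every pure state among all states, pure or mixed. Nick Jones and Noah Linden lowered this to just over one half in \cite{JL}. Sufficient families of two overlapping groups are given in \cite{Chen,Huang,Karuvade}. The weaker property of determination among pure states only is studied in \cite{Diosi,WHG,ZSZ}. To our knowledge, the literature contains no necessary and sufficient condition for an arbitrary family of groups.

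The main result of this paper is such a condition, for agents holding sufficiently many qubits. Two groups $A$ and $B$ can be merged into $A\cup B$ in three situations: both are majorities, or $A\cap B$ is at least as large as the complement of $A$, or they overlap and cover all agents. We prove that repeated merging is the \emph{only} way in which pooled knowledge determines a new marginal for almost every state. The criterion is not a count of parameters. In Example \ref{ex:nine}, three small groups succeed where forty-five groups, with far more observations, fail.

The second result concerns many agents of a fixed dimension. Jones and Linden \cite[Section 3]{JL} state that groups of at most half of the agents never suffice, and this is quoted as settled in \cite{ZSZ}. Their argument compares the numbers of real unknowns and real equations, which does not produce a second solution. We show that the statement is false in every dimension, once there are enough agents. We do not determine the exact threshold in a fixed dimension.

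Section \ref{sec:logic} defines the language and the quantum models. Section \ref{sec:calculus} presents the calculus GS-QCK and the main theorem. Soundness and completeness are proved in sections \ref{sec:sound} and \ref{sec:complete}, and section \ref{sec:proc} gives the proof search procedure. Agents of a fixed dimension are treated in section \ref{sec:fixed}.

\section{Logic of correlated knowledge over quantum states}
\label{sec:logic}

\subsection{Syntax}

Let $N=\{1,\dots,n\}$ be the set of agents, $n\geq2$. A \emph{group} is a subset of $N$, and a \emph{family} is a nonempty set of groups. Besides the operators $K_J$ of correlated knowledge, we use an operator $D_\Gamma$ for the knowledge distributed among the groups of a family $\Gamma$.

\begin{definition}[Sequent]
A sequent is an expression $\Gamma\Rightarrow J$, where $\Gamma$ is a family and $J$ is a group. It stands for the formula $K_JP\rightarrow D_\Gamma P$, where $P$ is an atomic proposition.
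\end{definition}

Only formulas of this form are studied here.

\subsection{Semantics}

Each agent $i$ holds a system with Hilbert space $H_i=\mathbb{C}^d$. Put $H_I=\bigotimes_{i\in I}H_i$. Let $\M_I$ be the algebra of operators on $H_I$, regarded also as operators on $H_N$. A \emph{state} is a density operator $\sigma$ on $H_N$, and its marginal $\sigma_I$ is its partial trace over $N\setminus I$. Two states give the same statistics for all joint observations of $I$ exactly when they have the same marginal on $I$.

\begin{definition}[Quantum model]
The worlds of a quantum model are all states, and $\sigma\eqv{I}\rho$ iff $\sigma_I=\rho_I$. The operator $K_J$ is interpreted by $\eqv{J}$, and $D_\Gamma$ by the intersection of the relations $\eqv{I}$, $I\in\Gamma$. The valuation is arbitrary.
\end{definition}

A nonzero vector $\psi\in H_N$ stands for the pure state $\psi\psi^*$, and we write $\langle E\rangle_\psi=\langle\psi,E\psi\rangle$. Vectors need not be normalised. States compared with $\psi$ are scaled to have trace $\|\psi\|^2$.

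\begin{definition}[Validity]
A sequent $\Gamma\Rightarrow J$ \emph{holds at} $\psi$ if its formula is true at $\psi$ under every valuation. Equivalently, every state $\sigma$ with $\sigma\eqv{I}\psi$ for all $I\in\Gamma$ satisfies $\sigma\eqv{J}\psi$. The sequent is \emph{$d$-valid} if it holds at all $\psi$ outside a set of measure zero.
\end{definition}

For $J=N$ this is the property studied in \cite{LW,JL}. We use two standard facts.

\begin{description}
\item[F1.] A matrix whose entries are polynomial functions on a real vector space has its greatest rank on a dense open set of full measure.

\item[F2.] Let $Z=N\setminus A$. If $\sigma=\sum_l\xi_l\xi_l^*$ and $\sigma\eqv{A}\psi$, then $\xi_l=M_l\psi$ for some $M_l\in\M_Z$ with $\sum_lM_l^*M_l=\one$. This is the uniqueness of purification \cite{NC}. The map $\Lambda(F)=\sum_lM_l^*FM_l$ satisfies
\begin{equation}\label{eq:channel}
\tr(\sigma EF)=\langle E\Lambda(F)\rangle_\psi\qquad(E\in\M_A,\ F\in\M_Z).
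\end{equation}
Conversely, every unital completely positive map $\Lambda$ on $\M_Z$ defines by (\ref{eq:channel}) a state $\sigma\eqv{A}\psi$.
\end{description}

\section{Gentzen style sequent calculus GS-QCK}
\label{sec:calculus}

The calculus GS-QCK for quantum correlated knowledge is as follows.

\begin{itemize}
\item Axiom: $I,\Gamma\Rightarrow J$, where $J\subseteq I$.
\item Rules $(Maj)$, $(Ovl)$ and $(Cov)$, all of the form
\[
\frac{A\cup B,\ A,\ B,\ \Gamma\Rightarrow J}{A,\ B,\ \Gamma\Rightarrow J}.
\]
The majority rule $(Maj)$ requires $|A|>n/2$ and $|B|>n/2$.\\
The overlap rule $(Ovl)$ requires $|A\cap B|\geq n-|A|$.\\
The cover rule $(Cov)$ requires $A\cup B=N$ and $A\cap B\neq\emptyset$.
\end{itemize}
The context $\Gamma$ may be empty in the axiom and in the rules.

\begin{theorem}[Soundness and completeness of GS-QCK]\label{th:main}
Every provable sequent is $d$-valid for all $d\geq3$. For every $n$ there is $m_0(n)$ such that, if $d=2^m$ and $m\geq m_0(n)$, then every unprovable sequent fails on a nonempty open set of pure states. For these $d$, a sequent is $d$-valid iff it is provable.
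\end{theorem}

\begin{example}\label{ex:nine}
Let $n=9$ and $A=\{1,\dots,6\}$. The sequent
\[
A,\ \{1,2,3,7\},\ \{1,2,8\},\ \{1,9\}\Rightarrow N
\]
is proved by three applications of $(Ovl)$. Now let $\Gamma$ consist of $A$ and the $45$ groups with two agents in $A$ and two outside. No rule adds a new group, so $\Gamma\Rightarrow N$ is not $2^m$-valid for large $m$. Yet these groups observe about $45d^8$ expectation values, while the pure states with a given marginal on $A$ depend on at most $d^6$ parameters.
\end{example}

The two parts of Theorem \ref{th:main} are proved in the next two sections.

\section{Proof of soundness of GS-QCK}
\label{sec:sound}

Special cases of the rules with $A\cup B=N$ appear in \cite{LW,Chen,Huang,Karuvade}. The comparison of two purifications, used for $(Maj)$, is the method of \cite{LW}. The fixed point argument used for $(Cov)$ is standard, see \cite{Lindblad}.

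\begin{lemma}[Nondegeneracy]\label{lem:nondeg}
Let $Y,Z$ be disjoint groups with $|Y|\geq|Z|$. For all $\psi$ in a dense open set of full measure, the only $F\in\M_Z$ with $\langle EF\rangle_\psi=0$ for all $E\in\M_Y$ is $F=0$.
\end{lemma}
\begin{proof}
This holds when $Z$ is maximally entangled with a part of $Y$. Apply F1.\qed
\end{proof}

\begin{theorem}[Soundness of GS-QCK]\label{th:sound}
For $d\geq3$, every provable sequent is $d$-valid.
\end{theorem}
\begin{proof}
The axiom holds everywhere. It remains to show that $A,B\Rightarrow A\cup B$ is $d$-valid under each side condition. Let $\sigma\eqv{A}\psi$ and $\sigma\eqv{B}\psi$, and take $Z$, $M_l$ and $\Lambda$ from F2.

We need an auxiliary vector. Let $X,X'$ be disjoint groups of equal size, and let $i$ be an agent outside them. Put $\omega=\sum_se_s\otimes e_s\in H_X\otimes H_{X'}$. Let $U_0=\one$, and let $U_1,U_2$ be unitaries generating the algebra $\M_X$, such as the clock and shift matrices. Define
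\[
\chi(i,X,X')=\sum_{j=0}^{2}e_j\otimes U_j\omega\ \in\ H_i\otimes H_X\otimes H_{X'}.
\]

\begin{itemize}
\item Rule $(Ovl)$. Let $F\in\M_{B\cap Z}$. By (\ref{eq:channel}), $\langle E(\Lambda(F)-F)\rangle_\psi=0$ for all $E\in\M_{A\cap B}$. For almost every $\psi$, Lemma \ref{lem:nondeg} gives $\Lambda(F)=F$ for all such $F$. Then (\ref{eq:channel}) gives $\sigma\eqv{A\cup B}\psi$.

\item Rule $(Maj)$. Put $A'=A\setminus B$, $B'=B\setminus A$ and $R=N\setminus(A\cup B)$. By symmetry assume $|A'|\geq|B'|$, and split $A'$ into $A_0$ and $A_1$ with $|A_0|=|B'|$. From $|B|>n/2$ we get $|A\cap B|>|A_1|+|R|$. We claim that for almost every $\psi$,
\begin{equation}\label{eq:maj}
M\in\M_{B'\cup R},\ M'\in\M_{A'\cup R},\ M\psi=M'\psi\quad\text{imply}\quad M=M'\in\M_R.
\end{equation}
The pairs $(M,M)$ with $M\in\M_R$ always solve $M\psi=M'\psi$, so by F1 one example of (\ref{eq:maj}) is enough. Take the tensor product of $\chi(i,B',A_0)$ with $i\in A\cap B$, a maximally entangled vector between $A_1\cup R$ and other agents of $A\cap B$, and any nonzero vector for the remaining agents.

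Neither $M$ nor $M'$ acts on $A\cap B$. Hence they agree on $H_{A_1\cup R}\otimes U_j\omega$ for $j=0,1,2$. Write both as block matrices over a basis of $H_{A_1\cup R}$. Corresponding blocks $F\in\M_{B'}$ and $F'\in\M_{A_0}$ satisfy $FU_j=U_jF'^{T}$. So $F=F'^T$ commutes with $U_1,U_2$ and is a scalar. Thus $M=M'$, which proves (\ref{eq:maj}).

Now apply F2 to both $A$ and $B$, with the same vectors $\xi_l$. By (\ref{eq:maj}) every $M_l$ lies in $\M_R$. Therefore $\sigma\eqv{A\cup B}\psi$.

\item Rule $(Cov)$. By symmetry assume $|A|\geq|B|$, so that $|A|>|Z|$. Fix $i\in A\cap B$. For $E\in\M_{\{i\}}$ let $\rho_E\in\M_Z$ be the partial trace of $E\psi\psi^*$ over $A$, and put $\rho=\rho_{\one}$.

For almost every $\psi$, the operator $\rho$ is invertible and the operators $\rho^{-1}\rho_E$ generate $\M_Z$. After clearing the denominator $\det\rho$ these are rank conditions, so one example is enough. Take $\chi(i,Z,X')$ with $X'\subseteq A\setminus\{i\}$, tensored with a unit vector. Then $\rho=3\cdot\one$, and $\rho_E=U_j$ for $E=e_0e_j^*$.

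Since $Z\cup\{i\}\subseteq B$, we have $\sum_lM_l\rho_EM_l^*=\rho_E$. Put $L_l=\rho^{1/2}M_l^*\rho^{-1/2}$ and $\Theta(F)=\sum_lL_l^*FL_l$. Then $\Theta(\one)=\one$ and $\tr(\rho\,\Theta(F))=\tr(\rho F)$ for all $F$. Each $F=\rho^{-1/2}\rho_E\rho^{-1/2}$ is fixed by $\Theta$, so
\[
\sum_l[F,L_l]^*[F,L_l]=\Theta(F^*F)-F^*F.
\]
The right side has zero trace against $\rho$. Hence every $L_l$ commutes with these $F$, which generate $\M_Z$. So all $L_l$ and $M_l$ are scalars, and $\sigma=\psi\psi^*$.\qed
\end{itemize}
\end{proof}

\section{Proof of completeness of GS-QCK}
\label{sec:complete}

\begin{definition}[Closed family]
A family $\Gamma$ is \emph{closed} if it has a member $A$ of greatest size, called the \emph{core}, such that no pair $(A,B)$ with $B\in\Gamma$ and $B\not\subseteq A$ satisfies the side condition of a rule.
\end{definition}

We must refute $\Gamma\Rightarrow J$ when $\Gamma$ is closed and no member of $\Gamma$ contains $J$. If the core is a majority, the plan is to apply strong noise to the agents outside it, in such a way that no group in $\Gamma$ notices. This is easy at one highly entangled state. But at that state the equations for the noise are in general linearly dependent, so their solution need not survive a perturbation. Most of the proof is spent on moving to a state where they are independent.

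The case without a majority is covered by the next lemma, valid for every $d$. Quantum codes were used as obstructions of a similar kind in \cite{HNO}.

\begin{lemma}[Uniform states]\label{lem:uniform}
Suppose that $\psi_0$ has a maximally mixed marginal on every member of $\Gamma$, and that no member contains $J$. Then $\Gamma\Rightarrow J$ fails at all $\psi$ near $\psi_0$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the Hilbert--Schmidt projection of $\psi\psi^*$ onto $\sum_{I\in\Gamma}\M_I$. It is Hermitian and has the same marginals as $\psi$ on $\Gamma$. For $\psi=\psi_0$ it is a positive multiple of $\one$, so it is positive definite for $\psi$ near $\psi_0$. Let $E$ be a product of nonzero traceless Hermitian operators, one for each agent of $J$. For small $\varepsilon>0$, the states $\sigma$ and $\sigma+\varepsilon E$ agree on $\Gamma$ and differ on $J$.\qed
\end{proof}

\subsection{The reference state}

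For the rest of this section $d=2^m$, and ``large'' means large in terms of $n$. Let $\F$ be the field with $d$ elements, with trace $\Tr:\F\to\{0,1\}$. Index the standard basis of $H_N$ by $\F^N$.

A \emph{label} is a pair $v=(a,b)\in\F^N\times\F^N$. Its \emph{support} is the set of agents $i$ with $(a_i,b_i)\neq(0,0)$. Let $\Pl_I$ be the space of labels with support in $I$. Put $\eta(v)=\Tr(a\cdot b)$ and
\[
W_v|c\rangle=\mathrm{i}^{\eta(v)}(-1)^{\Tr(b\cdot c)}|c+a\rangle.
\]
These are the Hermitian Pauli operators. Those with $v\in\Pl_I$ form a basis of $\M_I$. If $v,w$ have disjoint supports, then $W_vW_w=\pm W_{v+w}$.

Put $h=\lfloor n/2\rfloor$. For distinct $x_1,\dots,x_n\in\F$, to be chosen later, let $C\subseteq\F^N$ be the Reed--Solomon code of the values at these points of the polynomials of degree less than $h$. Let $t_1,t_2$ be the quotient maps from $\F^N$ to $S_1=\F^N/C$ and $S_2=\F^N/C^\perp$. These spaces have dimensions $n-h$ and $h$. Both $C$ and $C^\perp$ are maximum distance separable, so
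\begin{equation}\label{eq:mds}
\dim t_j(\F^I)=\min(|I|,\dim S_j)\qquad(I\subseteq N,\ j=1,2).
\end{equation}
The \emph{syndrome} of $v=(a,b)$ is $t(v)=(t_1(a),t_2(b))\in S=S_1\times S_2$. By (\ref{eq:mds}), $t$ is injective on $\Pl_I$ whenever $|I|\leq n/2$.

The \emph{reference state} is $\psi_0=|C|^{-1/2}\sum_{c\in C}|c\rangle$. It is the stabilizer state fixed by the $W_v$ with $v\in\ker t=C\times C^\perp$. It extends to a real orthonormal basis $(\psi_u)_{u\in S}$ with
\begin{equation}\label{eq:basis}
W_v\psi_u=\pm\,\mathrm{i}^{\eta(v)}\psi_{u+t(v)}.
\end{equation}
In particular, $\psi_0$ has a maximally mixed marginal on every group of size at most $n/2$.

\subsection{Choice of the parameters}

Until the end of section \ref{sub:noise}, $\Gamma$ is a closed family whose core $A$ satisfies $n/2<|A|<n$. Put $Z=N\setminus A$ and $z=|Z|$. Call $B\in\Gamma$ \emph{crossing} if it meets both $A$ and $Z$. Since the three side conditions fail, every crossing group satisfies
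\begin{equation}\label{eq:stuck}
|B|\leq n/2,\qquad|B\cap A|<z,\qquad Z\not\subseteq B.
\end{equation}
Call a label $w$ \emph{free} if $\re\langle W_w\psi_0,W_v\psi_0\rangle=0$ for all crossing $B$ and all $v\in\Pl_B$. By (\ref{eq:basis}), this says that no such $v$ has both $t(v)=t(w)$ and $\eta(v)=\eta(w)$.

\begin{lemma}[Choice of the parameters]\label{lem:param}
For large $d$ there are points $x_1,\dots,x_n$, a subspace $G\subseteq\Pl_Z$ with $d^2$ elements and a subspace $T\subseteq S$ such that:
\begin{enumerate}
\item[(a)] $T+t(\Pl_Z)=S$ and $\Pl_Z\cap t^{-1}(T)=G$.
\item[(b)] $T\cap t(\Pl_Y)=0$ for all $Y\subseteq A$ with $|Y|<z$.
\item[(c)] If $B,B'$ are crossing and $|(B\cup B')\cap A|>n/2$, then $T$ has zero intersection with $\bigl(t(\Pl_{B\cap A})\cap t(\Pl_{B'\cap A})\bigr)+t(\Pl_{B\cap Z})$.
\item[(d)] For every label $v$, the coset $v+G$ contains at least $d$ free labels.
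\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The points.} Let $\mathcal{H}$ be the set of crossing groups of size $n/2$, keeping only one of any two complementary groups. It may be empty. If $|B|=n/2$, every label $(a,b)$ has the same syndrome as a unique label $(a^B,b^B)\in\Pl_B$. Define the bilinear form
\[
\gamma_B(a,b)=a\cdot b+a^B\cdot b^B.
\]
We have $a^B+a^{N\setminus B}\in C$ and $b^B+b^{N\setminus B}\in C^\perp$. The product of these vectors is zero, which gives $\gamma_B=\gamma_{N\setminus B}$.

Let $\mathcal{H}'\subseteq\mathcal{H}$ be nonempty. By (\ref{eq:stuck}) there are $i,j\in Z$ separated by some member of $\mathcal{H}'$. To compute $\gamma_B(e_i,e_j)$ on the standard basis vectors of $\F^N$, replace $B$ by its complement if necessary, so that $j\in B$. If $i\in B$, the value is $0$. Otherwise Lagrange interpolation gives
\[
\gamma_B(e_i,e_j)=\prod_{l\notin B,\ l\neq i}\frac{x_j-x_l}{x_i-x_l}.
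\]
So $\sum_{B\in\mathcal{H}'}\gamma_B(e_i,e_j)$ is a nonempty sum of distinct monomials in the algebraically independent functions $(x_j-x_l)/(x_i-x_l)$, $l\neq i,j$. It is a nonzero rational function of degree bounded in terms of $n$. For large $d$ we can therefore choose distinct points such that, for every nonempty $\mathcal{H}'$, the form $\sum_{B\in\mathcal{H}'}\gamma_B$ is nonzero on $\F^Z\times\F^Z$.

\emph{The subspaces.} Each space that $T$ must avoid in (b) or (c) is a product of a subspace of $S_1$ and a subspace of $S_2$. Call these factors \emph{bad}. Every bad space has dimension less than $z$. This is clear in (b). In (c), by (\ref{eq:mds}) and (\ref{eq:stuck}), the dimension is at most
\[
|B\cap A|+|B'\cap A|-\dim S_j+|B\cap Z|\ \leq\ |B'\cap A|\ <\ z.
\]
Choose $a_0,b_0\in\F^Z$ such that:
\begin{enumerate}
\item[(i)] $t_1(a_0)$ and $t_2(b_0)$ lie in no bad space, and in particular are nonzero;
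\item[(ii)] $t_1(a_0)\notin t_1(\F^B)$ for every crossing $B$ with $|B|<n/2$;
\item[(iii)] $\sum_{B\in\mathcal{H}'}\gamma_B(a_0,b_0)\neq0$ for every nonempty $\mathcal{H}'\subseteq\mathcal{H}$.
\end{enumerate}
Each single requirement excludes at most a fraction $2/d$ of the pairs. For (i) this follows from $\dim t_j(\F^Z)=z$. For (ii) it follows from (\ref{eq:mds}), because $Z\not\subseteq B$ and $|B|<\dim S_1$. So the choice is possible for large $d$. Put $G=\F a_0\times\F b_0$.

In the quotient of $S_1$ by the line $\F t_1(a_0)$, the images of the bad spaces and of $t_1(\F^Z)$ have dimension at most $z-1$. For large $d$ there is a subspace of codimension $z-1$ meeting all of them in zero. It is built one vector at a time, since a bounded number of proper subspaces cannot cover the space. Let $T_1\subseteq S_1$ be its preimage. Define $T_2$ from $b_0$ in the same way. Then $T=T_1\times T_2$ satisfies (a), and by (i) it satisfies (b) and (c).

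\emph{Free labels.} Fix $v$ and let $g=(\lambda a_0,\mu b_0)$ range over $G$. For a crossing $B$ with $|B|<n/2$, condition (ii) shows that $t(v+g)\in t(\Pl_B)$ for at most $d$ values of $g$. A crossing group $B$ of size $n/2$ does not prevent $v+g$ from being free if $f_B(g)=1$, where $f_B(g)=\Tr\gamma_B(v+g)$.

By (iii), every nonempty sum $f$ of the functions $f_B$, $B\in\mathcal{H}$, has the form $\Tr(c\lambda\mu+c_1\lambda+c_2\mu+c_3)$ with $c\neq0$. Hence $\sum_g(-1)^{f(g)}=\pm d$. Expanding $\prod_{B\in\mathcal{H}}(1-(-1)^{f_B})/2$, we find at least $2^{-|\mathcal{H}|}d^2-d$ values of $g$ with all $f_B(g)=1$. So $v+G$ contains at least $2^{-|\mathcal{H}|}d^2-d-2^nd$ free labels, which is at least $d$ for large $d$.\qed
\end{proof}

\subsection{Noise that no group notices}
\label{sub:noise}

Let $\mathcal{L}$ be the set of labels in $\Pl_A$ with support of size less than $z$. For each $\psi$ define the real matrix
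\[
\Omega_\psi(p,q)=\langle W_pW_q\rangle_\psi\qquad(p\in\mathcal{L},\ q\in\Pl_Z).
\]
Call $(p,q)\in\Pl_A\times\Pl_Z$ \emph{visible} if $q\neq0$ and $p+q\in\Pl_B$ for some $B\in\Gamma$. By (\ref{eq:stuck}), this implies that $p\in\mathcal{L}$ and that the support of $p+q$ has size at most $n/2$.

Given real numbers $y=(y_q(q'))$, with $q,q'\in\Pl_Z$ and $q\neq0$, define
\[
\Lambda_y(\one)=\one,\qquad\Lambda_y(W_q)=\sum_{q'}y_q(q')W_{q'}.
\]
The map $\Lambda_0$ is completely depolarising, and its Choi matrix is positive definite. So there is $\delta>0$ such that $\Lambda_y$ is completely positive for $\|y\|<\delta$. We call such $y$ \emph{small}. By F2, a small $y$ defines a state $\sigma_y$. This state agrees with $\psi$ on all members of $\Gamma$ iff
\begin{equation}\label{eq:system}
\sum_{q'}\Omega_\psi(p,q')\,y_q(q')=\Omega_\psi(p,q)\qquad\text{for all visible }(p,q).
\end{equation}

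We look for $\psi$ in the space $\K$ spanned by the vectors $\psi_u$, $u\in T$. For $\psi\in\K$, formula (\ref{eq:basis}) gives $\Omega_\psi(p,q)=0$ unless $t(p+q)\in T$. By Lemma \ref{lem:param}(a), for each $p$ these $q$ form one coset of $G$. Thus $\Omega_\psi$ is block diagonal, with one block for each coset. By Lemma \ref{lem:param}(b), a block has at most one row from each $\Pl_Y$ with $Y\subseteq A$ and $|Y|<z$. So it has at most $2^n$ rows.

\begin{lemma}[Independent rows]\label{lem:rows}
For large $d$, the rows of $\Omega_\psi$ are linearly independent for all $\psi$ in a dense subset of $\K$.
\end{lemma}
\begin{proof}
By F1 it is enough to treat one block at a time. Let it have rows $p_1,\dots,p_r$ and columns $q+G$.

Let $\Sigma\subseteq\ker t$ be the group of labels whose operators commute with all $W_v$, $v\in t^{-1}(T)$. Then $\K$ is the stabilizer code defined by $\Sigma$, and it encodes $\log_2|T|\geq2m$ qubits. The operators $W_v$ with $t(v)\in T$ act on these qubits as Pauli operators. Two of them are proportional on $\K$ iff their labels are congruent modulo $\Sigma$ \cite{NC}.

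The elements of $G$ are distinct modulo $\Sigma$, because $t$ is injective on $\Pl_Z$. The $p_i$ are also distinct modulo $\Sigma$. Indeed, a label in $\Sigma\cap\Pl_A$ commutes with $t^{-1}(T)$ and with $\Pl_Z$. By Lemma \ref{lem:param}(a) it commutes with all labels, so it is zero.

Since $|G|=d^2$ is large, we can choose $g_1,\dots,g_r\in G$ one after another so that the $r^2$ labels $p_i+q+g_j$ are nonzero and distinct modulo $\Sigma$. Let $L_{ij}$ be their operators on $\K$. Symplectic Gram--Schmidt reduction gives a Clifford change of basis after which all $L_{ij}$ act on the first $r^2$ encoded qubits. Take the state of these qubits proportional to $\one+r^{-1}\sum_iL_{ii}$. For $m\geq4^n$ it can be purified with the other encoded qubits. The resulting vector in $\K$ has $\langle L_{ij}\rangle\neq0$ exactly when $i=j$. So the block has rank $r$ at this vector.\qed
\end{proof}

\begin{lemma}[Small solution]\label{lem:small}
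For large $d$, system (\ref{eq:system}) has a small solution for all $\psi$ in a nonempty open subset of $\K$.
\end{lemma}
\begin{proof}
Fix $q\neq0$. Let $p_1,\dots,p_r$ be the labels such that $(p_i,q)$ is visible and $u_i=t(p_i+q)$ lies in $T$. Then $r\leq2^n$. We look for $y_q$ supported on $q+G$. For $\psi\in\K$, all equations for $y_q$ other than those of $p_1,\dots,p_r$ then read $0=0$. Call the remaining $r$ equations the \emph{reduced system}. Index its columns by $g\in G$. Its right side equals its column $g=0$.

The syndromes $u_i$ are nonzero, since $p_i+q$ is nonzero with support of size at most $n/2$. They are also distinct. Suppose that $u_i=u_l$ with $i\neq l$. Then $p_i+p_l$ is a nonzero element of $\ker t$, so its support has size greater than $n/2$. In particular $p_i,p_l\neq0$. The groups $B,B'$ that make $(p_i,q)$ and $(p_l,q)$ visible are therefore crossing, and $|(B\cup B')\cap A|>n/2$. Lemma \ref{lem:param}(c) gives $u_i=0$, a contradiction.

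Let $\Phi\subseteq\K$ be the real span of the vectors $W_w\psi_0$ with $w$ free and $t(w)\in T$. Take $\psi=\psi_0+\varepsilon\phi$ with $\phi\in\Phi$, and let $\varepsilon\to0$. The rows of the reduced system are of two kinds.
\begin{itemize}
\item First kind: $u_i=t(g_i)$ for some $g_i\in G$. The row tends, up to sign, to the unit vector at $g_i$. These $g_i$ are distinct and nonzero. So the right side tends to $0$.
\item Second kind: $u_i\notin t(G)$. Divide the equation by $2\varepsilon$. The entry at $g$ then tends to $\pm\re\langle\phi,W_{p_i+q+g}\psi_0\rangle$. Here $p_i\neq0$ by Lemma \ref{lem:param}(a), so $p_i+q\in\Pl_B$ for a crossing $B$. By the definition of free labels, the right side again tends to $0$.
\end{itemize}

We show that the limit matrix has rank $r$ for some $\phi\in\Phi$. For each row $i$ of the second kind choose $g_i\in G$ such that $p_i+q+g_i$ is free. Make $g_1,\dots,g_r$ distinct, and require for rows $i,j,l$ of the second kind that
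\[
u_i+t(g_j)=u_l+t(g_l)\quad\text{only if}\quad i=j=l.
\]
For $j=l$ this holds because the $u_i$ are distinct. The other requirements exclude at most $2r^2+r$ values at each choice. So the choice is possible by Lemma \ref{lem:param}(d).

Let $\phi$ be the sum of the vectors $W_{p_l+q+g_l}\psi_0$ over the rows $l$ of the second kind. On the columns $g_1,\dots,g_r$, with the first kind listed first, the limit matrix is triangular with diagonal entries $\pm1$. Thus it has rank $r$.

By F1, a single $\phi\in\Phi$ gives limit matrices of full row rank for all $q$. For this $\phi$ and small $\varepsilon>0$, all reduced systems have full row rank, and their solutions of least norm tend to $0$ with $\varepsilon$. Fix $\varepsilon$ for which these solutions form a small $y$. Because of the full row rank, a small solution also exists at all nearby points of $\K$.\qed
\end{proof}

\subsection{Countermodels}

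\begin{theorem}[Completeness of GS-QCK]\label{th:complete}
Let $d=2^m$ be large. If $\Gamma$ is closed and no member of $\Gamma$ contains $J$, then $\Gamma\Rightarrow J$ fails on a nonempty open set. The same holds for every unprovable sequent.
\end{theorem}
\begin{proof}
If the core has size at most $n/2$, apply Lemma \ref{lem:uniform} to the reference state. Otherwise $n/2<|A|<n$. Lemmas \ref{lem:rows} and \ref{lem:small} give a vector of $\K$ at which $\Omega_\psi$ has independent rows and (\ref{eq:system}) has a small solution. Because the rows are independent, both properties persist on a neighbourhood $O$ of this vector in the whole space $H_N$.

Let $\psi\in O$, and let $y$ be a small solution. Choose a label $q$ with support exactly $J\cap Z$. It is nonzero, since $J\not\subseteq A$.
\begin{itemize}
\item Suppose that $|J\cap A|<z$. Choose $p\in\mathcal{L}$ with support exactly $J\cap A$. The pair $(p,q)$ is not visible. As the rows are independent, a slight change of $y_q$ preserves (\ref{eq:system}) and changes $\tr(\sigma_yW_pW_q)$.
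\item Suppose that $|J\cap A|\geq z$. Shrink $O$ so that Lemma \ref{lem:nondeg} applies to $J\cap A$ and $Z$ at all its points. We have $|\mathcal{L}|\leq2^nd^{2z-2}<|\Pl_Z|$, so $\Omega_\psi$ has a nonzero kernel. Adding a short nonzero kernel vector to $y_q$ preserves (\ref{eq:system}). By Lemma \ref{lem:nondeg}, it changes $\tr(\sigma_yEW_q)$ for some $E\in\M_{J\cap A}$.
\end{itemize}
In both cases two states agree with $\psi$ on $\Gamma$ and differ from each other on $J$. So the sequent fails at $\psi$.

Finally, take any unprovable sequent. Start from a largest group, and enlarge it by backward applications of the rules as long as possible. This gives an unprovable sequent with a closed family that contains the original one. It is not an axiom, so it fails on a nonempty open set. The original sequent fails there too.\qed
\end{proof}

Theorems \ref{th:sound} and \ref{th:complete} together prove Theorem \ref{th:main}.

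\section{Automated proof search system GS-QCK-PROC}
\label{sec:proc}

\begin{definition}[Procedure GS-QCK-PROC]
On input $\Gamma\Rightarrow J$:
\begin{enumerate}
\item Let $A$ be a largest member of $\Gamma$.
\item While some $B\in\Gamma$ with $B\not\subseteq A$ is such that $(A,B)$ satisfies a side condition, replace $A$ by $A\cup B$.
\item Return True if $J$ is contained in $A$ or in a member of $\Gamma$. Otherwise return False.
\end{enumerate}
\end{definition}

\begin{theorem}[Decidability and properties of GS-QCK]
GS-QCK-PROC terminates in $O(n^2|\Gamma|)$ steps and decides provability. For $m\geq m_0(n)$ it therefore decides $2^m$-validity. Weakening and cut are admissible in GS-QCK, and all rules are invertible.
\end{theorem}
\begin{proof}
The group $A$ grows at most $n$ times, and each pass through $\Gamma$ takes $O(n|\Gamma|)$ steps. A run that returns True describes a proof. If the run returns False, then $\Gamma\cup\{A\}$ is closed and no member contains $J$. By Theorems \ref{th:complete} and \ref{th:sound}, the sequent is unprovable.

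Weakening adds a group on the left. Cut derives $\Gamma\Rightarrow J$ from $\Gamma\Rightarrow I$ and $I,\Gamma\Rightarrow J$. Both preserve $d$-validity, so they are admissible by Theorem \ref{th:main}. Invertibility is a special case of weakening.\qed
\end{proof}

\begin{corollary}[Unequal registers and mixed states]
Fix positive integers $w_1,\dots,w_n$, and let agent $i$ hold $w_im$ qubits. For all large $m$, the calculus remains sound and complete if $|I|$ is read as $\sum_{i\in I}w_i$ and $n$ as $\sum_iw_i$.

If agent $n$ occurs in no group of the sequent, the calculus decides the same question for almost every state of the other agents of rank at most $2^{w_nm}$, with the measure induced by the partial trace.
\end{corollary}
\begin{proof}
Split agent $i$ into $w_i$ agents with $m$ qubits each. The procedure only forms unions of given groups, so it never separates them. For the second statement, regard agent $n$ as a purifying system. Every competing state of the other agents extends to agent $n$.\qed
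\end{proof}

\section{Agents of a fixed dimension}
\label{sec:fixed}

Let $\Gamma_k$ be the family of all groups of size at most $k$. Let $k(n,d)$ be the least $k$ for which $\Gamma_k\Rightarrow N$ is $d$-valid. This sequent is provable exactly when $k>n/2$. So $k(n,2^m)=\lfloor n/2\rfloor+1$ for $m\geq m_0(n)$.

We now fix $d$ and let $n$ grow. The proof finds operators of small support that annihilate $\psi$, and squares them. Squaring a vanishing polynomial is the method of \cite{ABFR}. The supports are modelled on the anticodes of \cite{AK}. The differentiation step in the next lemma is familiar from the theory of locally linearly dependent operators \cite{BrS}.

\begin{lemma}[Spanning]\label{lem:span}
Let $\mathcal{E}$ be spanned by at least $D$ unitary operators on $\mathbb{C}^D$ that are pairwise orthogonal in the Hilbert--Schmidt product. Then $\mathcal{E}\xi_1+\mathcal{E}\xi_2=\mathbb{C}^D$ for almost all pairs $(\xi_1,\xi_2)$.
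\end{lemma}
\begin{proof}
Let $\mathcal{F}$ be the space of transposes of the operators in $\mathcal{E}$. A pair fails iff, for some $\zeta\neq0$, both of its vectors annihilate $\mathcal{F}\zeta$ under the standard bilinear form. For $e\geq1$ let $V_e=\{\zeta:\dim\mathcal{F}\zeta=e\}$. This is a locally closed algebraic cone. We show that its complex dimension is at most $2e$.

Let $\zeta$ be a smooth point of $V_e$ with tangent space $Q$. Along a smooth curve $\zeta(s)$ in $V_e$ through $\zeta$, the map $E\mapsto E\zeta(s)$ has constant rank. So every $E\in\mathcal{F}$ with $E\zeta=0$ extends to a smooth curve in $\mathcal{F}$ with $E(s)\zeta(s)=0$. Differentiation gives $EQ\subseteq\mathcal{F}\zeta$.

Let $\Pi,\Pi'$ be the orthogonal projections onto $Q$ and $\mathcal{F}\zeta$. We have shown that the map $E\mapsto(\one-\Pi')E\Pi$ has rank at most $e$ on $\mathcal{F}$. It is a contraction in the Hilbert--Schmidt norm. Summing over the orthogonal unitaries $U$ that span $\mathcal{F}$, we get
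\[
\frac1D\sum_U\|(\one-\Pi')U\Pi\|_{HS}^2\leq e.
\]
There are at least $D$ terms, each at least $\dim Q-e$. Hence $\dim Q\leq2e$.

The failing pairs that come from $V_e$ depend only on the line through $\zeta$. They form a constructible set of dimension at most $(2e-1)+2(D-e)<2D$, which has measure zero.\qed
\end{proof}

\begin{theorem}[Groups smaller than one half]\label{th:half}
Let $d\geq2$, $1\leq s\leq n$ and $r\geq0$. If
\begin{equation}\label{eq:count}
\sum_{j=0}^{r}\binom{n-s}{j}(d^2-1)^j\ \geq\ d^{\,n+1-2s},
\end{equation}
then $k(n,d)\leq s+2r+1$. Consequently,
\[
\limsup_{n\to\infty}\frac{k(n,2)}{n}<0.379,\qquad
\limsup_{n\to\infty}\frac{k(n,d)}{n}\leq1-\frac{\ln d}{\ln(d^2-1)}<\frac12\quad(d\geq3).
\]
\end{theorem}
\begin{proof}
Put $I_0=\{1,\dots,s\}$ and
\[
\mathcal{B}=\sum_{|I|\leq r}\M_{I_0\cup I},\qquad
\mathcal{B}_i=\sum_{|I|\leq r}\M_{I_0\cup I\cup\{i\}}\quad(i\in N).
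\]
Write $\mathcal{B}=\M_{\{1\}}\otimes\mathcal{E}$. The space $\mathcal{E}$ has an orthogonal basis of tensor products of the unitaries generated by the clock and shift matrices. By (\ref{eq:count}), its dimension is at least $d^{n-1}$. If $\psi=\sum_je_j\otimes\xi_j$, then $\mathcal{B}\psi=H_1\otimes\sum_j\mathcal{E}\xi_j$. By Lemma \ref{lem:span}, $\mathcal{B}\psi=H_N$ for almost every $\psi$. Fix such a $\psi$.

Let $\sigma$ agree with $\psi$ on $\Gamma_{s+2r+1}$, and let $\xi$ be in the range of $\sigma$. For $E\in\mathcal{B}_i$, the operator $E^*E$ is a sum of terms acting on at most $s+2r+1$ agents each. So $E\psi=0$ implies $\tr(\sigma E^*E)=0$, and hence $E\xi=0$.

Therefore the rule $L(E\psi)=E\xi$, for $E\in\mathcal{B}$, defines an operator $L$ on $H_N$. The same equation holds for $E\in\mathcal{B}_i$, as we see by subtracting an element of $\mathcal{B}$ with the same value on $\psi$. For $F\in\M_{\{i\}}$ and $E\in\mathcal{B}$ this gives
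\[
LFE\psi=FE\xi=FLE\psi.
\]
Thus $L$ commutes with every $\M_{\{i\}}$ and is a scalar. So $\xi=L\psi$ is a multiple of $\psi$, and $\sigma=\psi\psi^*$.

For the limits, let $\alpha_d$ be the root in $(0,1/2)$ of
\begin{equation}\label{eq:alpha}
-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)+\alpha\ln(d^2-1)=\ln d.
\end{equation}
For $d=2$ take $s=1$. By Stirling's formula, (\ref{eq:count}) holds with some $r=(\alpha_2+o(1))n$, and $\alpha_2=0.1892\ldots$

For $d\geq3$ put $\nu=n-s$, $r=\lceil\nu/d^2\rceil$ and $\kappa=1-2/d^2$. The last term on the left of (\ref{eq:count}) is $d^{2\nu}(d^2-1)^{-\kappa\nu}e^{o(n)}$, and the right side is $d^{2\nu+1-n}$. So (\ref{eq:count}) holds for some $\nu$ with
\[
\kappa\nu=n\ln d/\ln(d^2-1)-o(n).
\]
This $\nu$ is less than $n$, because $\ln d/\ln(d^2-1)<\kappa$. Finally, $s+2r+1=n-\kappa\nu+O(1)$.\qed
\end{proof}

\begin{example}
Take $n=24$, $d=2$, $s=1$ and $r=5$. The last two terms of the sum in (\ref{eq:count}) add up to $8\,893\,962>2^{23}$. So the marginals on $12$ qubits determine almost every pure state of $24$ qubits among all states, contrary to \cite[Section 3]{JL}.
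\end{example}

The number $\alpha_d$ is the lower bound on $k(n,d)/n$ that Linden and Wootters obtained for large $n$ by counting parameters \cite{LW}. It is not the threshold in general either. We use the following theorem of Henning Stichtenoth \cite{Sti}: for a prime power $\ell$, there are self-dual linear codes over the field with $\ell^2$ elements, of unbounded length, whose relative minimum distance is at least $1/2-1/(\ell-1)-o(1)$.

\begin{theorem}[Failure of the counting bound]
For $d=1024$,
\[
\alpha_d<0.46<\limsup_{n\to\infty}\frac{k(n,d)}{n}<\frac12.
\]
\end{theorem}
\begin{proof}
The left side of (\ref{eq:alpha}) exceeds $\ln d$ at $\alpha=0.46$. The uniform superposition of the words of a self-dual code has maximally mixed marginals on all groups smaller than the minimum distance. With $\ell=32$, Lemma \ref{lem:uniform} gives the lower bound $1/2-1/31>0.46$. The upper bound is Theorem \ref{th:half}.\qed
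\end{proof}

\section*{Conclusions}

For agents holding sufficiently many qubits, three merging rules describe exactly which correlated knowledge can be recovered from distributed knowledge at almost every pure state. The description covers all families of groups, and GS-QCK-PROC checks it in polynomial time. It concerns determination among all states, with an exceptional set of measure zero. An unprovable sequent fails on an open set, but we give no estimate of the measure of that set.

For a fixed dimension and many agents the calculus is incomplete, because a fraction of the agents strictly below one half already suffices. The exact fraction remains open. By Lemma \ref{lem:uniform}, any upper bound on it also bounds the size of the groups on which a pure state can have only maximally mixed marginals. Completeness for large dimensions that are not powers of two also remains open.

\end{document}
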